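\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{$\mathcal A$.\arabic{ass}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbf Z_n}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Beyond the Fourier grid: Nonparametric likelihood correction with an error bound free of the working model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
The corrected likelihood of Kirch, Edwards, Meier and Meyer leaves the sharp features of a spectrum to a working model and estimates a smooth correction. We ask whether its accuracy is then governed by the correction alone. It is not: for sharply peaked autoregressive working models the pseudo-posterior can concentrate at a random, wrong correction even though all poles are known. We identify this limit and the threshold at which it appears. The defect disappears when the Fourier frequencies are replaced by the Szeg\H{o} quadrature nodes of the working model. The resulting likelihood has Whittle's product form. Its Kullback--Leibler error is bounded by an explicit functional of the correction, for every sample size and every nondegenerate stationary Gaussian working model. We deduce posterior consistency uniformly over working models and, for smooth priors, agreement with the exact posterior in total variation.
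\end{abstract}

\section{Introduction}
Spectra met in applications often combine a few sharp features with a slowly varying background. Parametric models describe the former economically, while nonparametric methods are suited to the latter. This suggests writing a spectral density as $f=c\,f_{\rm param}$, with a working model $f_{\rm param}$ and a smooth correction $c$. The hope is that the remaining problem is only as hard as $c$, however extreme $f_{\rm param}$ may be.

Bayesian nonparametric spectral analysis mostly relies on the likelihood of Whittle (1957); see Choudhuri et al.\ (2004a). That approximation deteriorates under strong correlation (Contreras-Crist\'an et al., 2006). Building on the bootstrap of Kreiss and Paparoditis (2003), Kirch et al.\ (2019) therefore start from the exact likelihood of a working model and rescale its Fourier coefficients by $\sqrt c$. They extend the contiguity theorem of Choudhuri et al.\ (2004b) to this corrected likelihood, study posterior consistency, and analyse gravitational wave data with very sharp peaks. Tang et al.\ (2023) treat non-Gaussian data and Liu et al.\ (2024) multivariate series. In this theory the working spectral density is fixed, smooth and bounded away from zero, so the effect of its sharpness is not visible.

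For the Whittle likelihood itself, that effect is well studied. Dahlhaus (1988) let peaks sharpen with the sample size and showed that tapering is then needed for optimal parametric Whittle estimation. Phillips and Shimotsu (2004) analysed the end-point terms caused by unit roots. Sykulski et al.\ (2019), Subba Rao and Yang (2021) and Geoga (2024) reduce the error by debiasing, by predicting beyond the sample and by low rank updates, respectively. To our knowledge it has not been asked whether a nonparametric correction can have an error that is bounded \emph{independently of the working model}.

We show that the correction of Kirch et al.\ does not have this property, to the point of posterior inconsistency. We then construct one that does. It permits roots arbitrarily near the unit circle, orders growing with the sample size, long memory, spectral lines and spectral gaps, all with the same constant. The transform that we use is known. Its frequencies are the nodes of Szeg\H{o} quadrature (Jones et al., 1989), called line spectral frequencies in speech coding (Itakura, 1975), and B\"ackstr\"om (2013) uses it to decorrelate a signal with a given Toeplitz covariance. Our contribution is the likelihood theory when the spectrum differs from the given one by an unknown factor. The closest analytic result is due to Duits and Kozhan (2019), who study ratios of Toeplitz determinants for arbitrary measures. These ratios are the normalising constants of the likelihoods considered here.

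Section~\ref{sec:lik} revisits the corrected likelihood, introduces the new one and bounds its error. Section~\ref{sec:bayes} compares the resulting posterior distributions. Section~\ref{sec:ex} works out examples and Section~\ref{sec:con} concludes. Proofs are collected in the Appendix.

\section{Likelihood approximation relative to a working model}\label{sec:lik}
We identify a frequency $\lambda$ with $z=e^{i\lambda}$ and write $\av g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. A \emph{working model} is a real, centred, stationary Gaussian series whose spectral measure $\mu$ has infinite support. Its autocovariances are $\int z^k\,d\mu$, and its $n\times n$ covariance matrix is $T_n(\mu)$. A \emph{correction} is a continuous, even, strictly positive function $c$ on the circle. The exact distribution of $\Z=(Z_1,\dots,Z_n)^T$ under the spectral measure $c\mu$ is $P_{c\mu}=N(0,T_n(c\mu))$, with density $p_{c\mu}$.

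\subsection{The corrected likelihood revisited}
Let $F_n$ be the real orthogonal Fourier matrix. Let $C_n$ be the diagonal matrix of the values of $c$ at the corresponding frequencies $\lambda_j=2\pi j/n$. The likelihood of Kirch et al.\ (2019) is
\begin{equation}\label{eq:C}
p^C_{c,\mu}(\Z)=\det(C_n)^{-1/2}\,p_\mu\big(F_n^TC_n^{-1/2}F_n\Z\big).
\end{equation}
It is exact for constant $c$. Otherwise it applies a circular filter, which treats $Z_n$ and $Z_1$ as neighbours. If the working model has a sharp peak, the jump between them is much larger than an innovation, and the filter spreads it into the sample. Theorem~\ref{thm:fail} describes the consequence.

There is also an obstruction that no treatment of the boundary can remove. The covariance matrix $S$ of \eqref{eq:C} satisfies
\begin{equation}\label{eq:det}
\det S=\det T_n(\mu)\prod_{j=0}^{n-1}c(\lambda_j).
\end{equation}
So does the covariance matrix obtained by prewhitening exactly with the working model and then applying the Whittle likelihood.

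\begin{proposition}\label{prop:grid}
For every nonconstant correction $c$ there are a working model $\mu$ and $\kappa>0$ such that $\KL(P_{c\mu},N(0,S))\ge\kappa n$ for all large $n$ and all covariance matrices $S$ satisfying \eqref{eq:det}.
\end{proposition}

\subsection{Correction at the frequencies of the working model}
We therefore let the frequencies move. Let $\phi(z)=1-\sum_{l=1}^{n-1}a_lz^l$, where the $a_l$ are the coefficients of the best linear predictor from $n-1$ past values in the working model. Let $\sigma^2$ be its error variance, and put
\[
\Psi(z)=z^n\phi(1/z)-\phi(z).
\]
Denote the zeros of $\Psi$ by $z_j=e^{i\theta_j}$, $j=1,\dots,n$, and call them the \emph{nodes}. Define polynomials $e_j$ and coefficients $X_j$ by
\[
e_j(z)=\frac1\sigma\left|\frac{\phi(z_j)}{\Psi'(z_j)}\right|^{1/2}\frac{\Psi(z)}{z-z_j}=\sum_{t=1}^ne_{j,t}z^{t-1},
\qquad X_j=\sum_{t=1}^ne_{j,t}Z_t .
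\]
The \emph{quadrature likelihood} is
\begin{equation}\label{eq:Q}
q_{c,\mu}(\Z)=\det\big(2\pi T_n(\mu)\big)^{-1/2}\exp\bigg\{-\frac12\sum_{j=1}^n\Big(\log c(\theta_j)+\frac{|X_j|^2}{c(\theta_j)}\Big)\bigg\}.
\end{equation}
The nodes and coefficients are computed once per working model. Given the nodes, polynomial division yields all $X_j$ in $O(n^2)$ operations. Each evaluation at a new $c$ then costs $O(n)$.

The following proposition, which restates classical facts on Szeg\H{o} quadrature, shows that \eqref{eq:Q} is well defined and is the density of a stationary sample. We write $\cP$ for the complex polynomials of degree less than $n$, viewed as a subspace of $L^2(\mu)$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] The nodes are distinct and lie on the unit circle, and $e_1,\dots,e_n$ is an orthonormal basis of $\cP$.
\item[(b)] $q_{c,\mu}$ is the density of $Q_{c,\mu}=N(0,T_n(\nu))$, where $\nu=\sum_jc(\theta_j)|e_j(z_j)|^{-2}\delta_{z_j}$. It is exact for constant $c$, and it is the Whittle likelihood if $\mu$ is white noise.
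\item[(c)] For a causal AR($p$) working model with $p<n$, neighbouring nodes are at most $2\pi/(n-p)$ apart.
\end{enumerate}
\end{proposition}

We measure the roughness of a correction in two ways. The first is
\[
L(c)=\sup_{z\ne w}\frac{|c(z)-c(w)|}{|z-w|\sqrt{c(z)c(w)}} .
\]
The second is the uniform distance $R_l(c)$ from $c$ to the ratios of two polynomials in $z$ of degree at most $l$, the denominator having no zero on the circle. For $m\ge1$ let $\mathcal C_m$ be the set of corrections with $1/m\le c\le m$ and $\sum_{l\ge0}R_l(c)^2\le m$. By Jackson's theorem, every correction that is H\"older continuous with exponent $s>1/2$ lies in some $\mathcal C_m$.

\begin{theorem}\label{thm:KL}
For every $n\ge1$, every working model $\mu$ and every correction $c$,
\begin{equation}\label{eq:KL}
\KL(P_{c\mu},Q_{c,\mu})+\KL(Q_{c,\mu},P_{c\mu})\le\min\bigg\{(1-\rho_n)L(c)^2,\ \frac{2}{(\min c)^2}\sum_{l=0}^{n-1}R_l(c)^2\bigg\},
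\end{equation}
where $\rho_n\in(-1,1)$ is the partial autocorrelation of the working model at lag $n$. Moreover, there are $K,\kappa>0$ depending only on $m$ such that
\begin{equation}\label{eq:cont}
P_{c\mu}(A)\le K\,Q_{c,\mu}(A)^\kappa,\qquad Q_{c,\mu}(A)\le K\,P_{c\mu}(A)^\kappa
\end{equation}
for all $n$, all $\mu$, all $c\in\mathcal C_m$ and all events $A$. In particular, the two likelihoods are mutually contiguous along every sequence of working models and every sequence in $\mathcal C_m$.
\end{theorem}

\begin{remark}
The poles need not be specified exactly. Let $g$ be the ratio of two AR($p$) spectral densities. Then $R_{l+2p}(cg)\le\|g\|_\infty R_l(c)$. The second bound in \eqref{eq:KL} for $cg$ therefore involves $g$ only through $p$, $\min g$ and $\max g$, however rapidly $g$ varies.
\end{remark}

\begin{remark}\label{rem:half}
The exponent $1/2$ is sharp: contiguity can fail for $s=1/2$ even when $\mu$ is white noise. A proof is given in the Appendix.
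\end{remark}

\section{Bayesian inference for the correction}\label{sec:bayes}
Given a prior, let $\Pi_n^C$, $\Pi_n^Q$ and $\Pi_n^E$ denote the posterior distributions computed from \eqref{eq:C}, from \eqref{eq:Q} and from the exact likelihood. Until Section~\ref{sec:joint}, the working model is given but may depend on $n$, and $\Z\sim P_{c_0\mu}$ for a fixed correction $c_0$.

\subsection{Nonparametric prior}\label{sec:prior}
We use the Bernstein--Dirichlet prior of Kirch et al.\ (2019), with their confidence parameter $\eta$ equal to one:
\[
c(\lambda)=\tau\sum_{j=1}^kG\Big(\frac{j-1}k,\frac jk\Big]\,\beta\big(|\lambda|/\pi\,\big|\,j,k-j+1\big),\qquad|\lambda|\le\pi .
\]
Here $\beta$ is the beta density and $G,k,\tau$ are independent. The Dirichlet process $G$ has a continuous positive base density. The probabilities of $k$ are positive and $O(e^{-bk\log k})$ for some $b>0$. The scale $\tau$ either has a positive density on $(0,\infty)$, as in their implementation, or is fixed at $\av{c_0}$, as in their consistency theorem. Distances are measured by
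\[
d(c,c')=\av{\min\{1,|\log c-\log c'|\}} .
\]
Consistency in $L^1$ implies consistency in $d$. For fixed $\tau$ the converse holds too, since $\av{|c-c_0|}=2\av{(c_0-c)_+}\le2\|c_0\|_\infty d(c,c_0)$.

\subsection{Posterior inconsistency of the corrected likelihood}
We consider autoregressions whose roots approach the unit circle.

\begin{ass}\label{ass:AR}
The working model $\mu_n$ is a causal AR($p$) model with fixed order $p\ge1$, unit innovation variance, coefficients $a_1,\dots,a_p$ depending on $n$, and autocovariance function $\gamma_n$. It satisfies $|a_p|\to1$ and $\gamma_n(0)=O(n)$.
\end{ass}

Let $U_t=Z_t-\sum_{l=1}^pa_lZ_{t-l}$, with indices taken modulo $n$. Only $U_1,\dots,U_p$ are affected by joining the ends of the sample. Let $\cV$ be the real span of $e^{-it\lambda}$, $t=1,\dots,p$, and put
\[
\xi_n(\lambda)=n^{-1/2}\sum_{t=1}^pU_te^{-it\lambda},\qquad
\Phi_\xi(c)=\av{\log c+\frac{c_0}c}+\min_{v\in\cV}\av{\big|\xi c^{-1/2}-v\big|^2}\quad(\xi\in\cV).
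\]
The first term of $\Phi_\xi$ is the usual Whittle contrast and is minimised at $c_0$. The second vanishes for constant $c$. The next theorem shows that, through this term, $p$ residuals can weigh as much as the rest of the sample.

\begin{theorem}\label{thm:fail}
Let Assumption~\ref{ass:AR} hold, and use the prior of Section~\ref{sec:prior}.
\begin{enumerate}
\item[(a)] Each $\Phi_\xi$ has a unique minimising correction $c_\xi$. If $\tau$ is not fixed, then $\Pi_n^C(d(c,c_{\xi_n})>\eps)\to0$ in probability for every $\eps>0$.
\item[(b)] Suppose that $c_0^{-1/2}$ is not a ratio of two polynomials in $z$ of degree less than $p$; for $p=1$ this means that $c_0$ is not constant. Then, whether or not $\tau$ is fixed, $\Pi_n^C(d(c,c_0)>\eps)\to0$ in probability for every $\eps>0$ if and only if
\[
\gamma_n(0)-\gamma_n(n)=o(n).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The appendix of the arXiv version of Kirch et al.\ evaluates the divergence between two corrected likelihoods by a formula that does not involve the working model. It amounts to $\tr(S^{-1}DSD)=\tr D^2$ for diagonal $D$ and positive definite $S$. With $B=S^{-1/2}DS^{1/2}$, however, the two sides differ by $\frac12\|B-B^T\|_{\rm HS}^2$, which is zero only if $D$ and $S$ commute. For a fixed working model and a truncated prior, Tang et al.\ (2023) prove consistency by another route.
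\end{remark}

\subsection{Posterior consistency of the quadrature likelihood}
A general working model may have spectral gaps, in which $c$ is not identifiable. We therefore also use the distance at the nodes,
\[
d_n(c,c')=\frac1n\sum_{j=1}^n\min\{1,|\log c(\theta_j)-\log c'(\theta_j)|\}.
\]

\begin{theorem}\label{thm:cons}
For the prior of Section~\ref{sec:prior}, every correction $c_0$ and every $\eps>0$,
\[
\sup_\mu\ \E_{c_0\mu}\,\Pi_n^Q\big(d_n(c,c_0)>\eps\big)\to0,
\]
where the supremum is over all working models. The same holds with $d$ in place of $d_n$ if the supremum is over all causal autoregressions of order at most $n/2$.
\end{theorem}

For smoother priors the approximation has asymptotically no effect on any posterior probability. Fix $1<s<2$ and $m\ge1$. Let $\mathcal H$ be the set of corrections with $c\ge1/m$ and H\"older norm $\|c\|_{C^s}\le m$ on the circle.

\begin{ass}\label{ass:nodes}
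For every open arc $I$, the nodes of $\mu_n$ satisfy $\liminf_nn^{-1}\#\{j:\theta_j\in I\}>0$.
\end{ass}

\begin{theorem}\label{thm:TV}
Let $c_0\in\mathcal H$ and $\Lambda(c)=\log p_{c\mu}(\Z)-\log q_{c,\mu}(\Z)$.
\begin{enumerate}
\item[(a)] There is $C=C(m,s)$ such that for all $n$, all $\mu$ and all $\delta>0$,
\[
\E_{c_0\mu}\sup_{c\in\mathcal H,\ \|c-c_0\|_\infty\le\delta}|\Lambda(c)-\Lambda(c_0)|\le C\delta^{1-1/s}.
\]
\item[(b)] Under Assumption~\ref{ass:nodes}, $\|\Pi_n^Q-\Pi_n^E\|_{\rm TV}\to0$ in probability for every prior on $\mathcal H$ that has $c_0$ in its uniform support.
\item[(c)] Assumption~\ref{ass:nodes} holds for every sequence of causal autoregressions of order at most $n/2$. It also holds for every fixed $\mu$ whose absolutely continuous part has a density with integrable logarithm.
\end{enumerate}
\end{theorem}

\subsection{Prior on the working model}\label{sec:joint}
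Because the constants in \eqref{eq:cont} do not involve $\mu$, the working model may itself be given an arbitrary prior, for instance on its order, its coefficients or a memory parameter. The two posteriors then exclude the same sets at exponential speed. Such bounds are what testing arguments for contraction rates $\eps_n$ provide, with $r_n=n\eps_n^2$ (Ghosal and van der Vaart, 2007).

\begin{theorem}\label{thm:joint}
Let $\Z$ have a distribution $P_0$ with Lebesgue density $p_0$, and let $\Pi_n$ be any priors on pairs $(c,\mu)$ with $c\in\mathcal C_m$. Suppose that $r_n\ge1$ and
\[
\Pi_n\big(\KL(P_0,P_{c\mu})\le r_n\big)\ge e^{-r_n}.
\]
Then, for any measurable sets $B_n$ of pairs, $r_n^{-1}\log\Pi_n^Q(B_n)\to-\infty$ in probability if and only if $r_n^{-1}\log\Pi_n^E(B_n)\to-\infty$ in probability.
\end{theorem}

\section{Examples}\label{sec:ex}
\subsection{ARMA data with a root near one}
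Kirch et al.\ analyse ARMA(1,1) data with an AR(1) working model. If the autoregressive coefficient $a$ is correct, then $c_0=|1+bz|^2$, where we take $0<|b|<1$. Let $n(1-a)\to\kappa\in(0,\infty)$. Then $\gamma_n(0)-\gamma_n(n)\sim n(1-e^{-\kappa})/(2\kappa)$, so $\Pi_n^C$ is inconsistent.

To see the direction of the error, write $h=c^{-1/2}$. The second term of $\Phi_{\xi_n}$ equals $t\,(\av{h^2}-\av h^2)$, where
\[
t=\frac{(Z_1-aZ_n)^2}{n}\ \xrightarrow{\ \mathcal D\ }\ c_0(0)\,\frac{1-e^{-\kappa}}{\kappa}\,\chi_1^2 .
\]
This is a random penalty on the variability of the correction. It makes the working model appear to fit better than it does.

For the quadrature likelihood, note that $|c_0(z)-c_0(w)|=|b|\,|z-w|\,|z-\bar w|$. Since $z\mapsto(z+b)/(1+bz)$ maps the circle onto itself, it follows that $L(c_0)=2|b|/(1-b^2)$. The left side of \eqref{eq:KL} is thus at most $4b^2/(1-b^2)^2$ for all $n\ge2$ and all $|a|<1$. For $b=1/2$ this is $16/9$.

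\subsection{A well resolved peak}
The failure is not confined to peaks narrower than the Fourier grid. Let $p\ge2$ and $\phi(z)=(1-rz)^p$ with $1-r=n^{-1/(2p-1)}$. Then $\gamma_n(0)\asymp n$ and $\gamma_n(n)/\gamma_n(0)\to0$. The function $c_0=(1+bz)(z+b)/z$ has simple zeros, so $c_0^{-1/2}$ is not rational. Hence $\Pi_n^C$ is inconsistent, although the number of Fourier frequencies under the peak is of order $n^{1-1/(2p-1)}$. By Theorem~\ref{thm:cons}, $\Pi_n^Q$ is consistent for the same data and the same prior.

\section{Conclusion}\label{sec:con}
A correction made at the Fourier frequencies reintroduces leakage from peaks that the working model has already captured. A correction made at the working model's own nodes does not. Its error is controlled by the correction alone, and it gives a stationary likelihood in product form.

Several questions remain. Theorem~\ref{thm:fail} does not describe the limit when $\gamma_n(0)/n\to\infty$, or when the autoregressive coefficients and $\eta$ are sampled as well. We do not know whether Theorem~\ref{thm:TV}(b) extends to $1/2<s\le1$. The analysis is restricted to Gaussian working models, and we have not carried out a numerical study. In practice, sampling the working model would call for a fast and stable update of the nodes.

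\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aleksandrov, A.\,B. and Peller, V.\,V. (2010). Functions of operators under perturbations of class $S_p$. \emph{J. Funct. Anal.} 258. arXiv:0908.3623.

B\"ackstr\"om, T. (2013). Vandermonde factorization of Toeplitz matrices and applications in filtering and warping. \emph{IEEE Trans. Signal Process.} 61.

Barron, A.\,R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

Choudhuri, N., Ghosal, S. and Roy, A. (2004a). Bayesian estimation of the spectral density of a time series. \emph{J. Amer. Statist. Assoc.} 99.

Choudhuri, N., Ghosal, S. and Roy, A. (2004b). Contiguity of the Whittle measure for a Gaussian time series. \emph{Biometrika} 91.

Contreras-Crist\'an, A., Guti\'errez-Pe\~na, E. and Walker, S.\,G. (2006). A note on Whittle's likelihood. \emph{Comm. Statist. Simulation Comput.} 35.

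Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. \emph{Ann. Statist.} 16.

Duits, M. and Kozhan, R. (2019). Relative Szeg\H{o} asymptotics for Toeplitz determinants. \emph{Int. Math. Res. Not.} arXiv:1611.01020.

Geoga, C.\,J. (2024). Fast machine-precision spectral likelihoods for stationary time series. arXiv:2404.16583.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35.

Itakura, F. (1975). Line spectrum representation of linear predictor coefficients of speech signals. \emph{J. Acoust. Soc. Am.} 57.

Jones, W.\,B., Nj{\aa}stad, O. and Thron, W.\,J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. \emph{Bull. London Math. Soc.} 21.

Kirch, C., Edwards, M.\,C., Meier, A. and Meyer, R. (2019). Beyond Whittle: nonparametric correction of a parametric likelihood with a focus on Bayesian time series analysis. \emph{Bayesian Anal.} 14. arXiv:1701.04846.

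Kreiss, J.-P. and Paparoditis, E. (2003). Autoregressive-aided periodogram bootstrap for time series. \emph{Ann. Statist.} 31.

Liu, Y., Kirch, C., Lee, J.\,E. and Meyer, R. (2024). A nonparametrically corrected likelihood for Bayesian spectral analysis of multivariate time series. \emph{Comput. Statist. Data Anal.} arXiv:2306.04966.

Phillips, P.\,C.\,B. and Shimotsu, K. (2004). Local Whittle estimation in nonstationary and unit root cases. \emph{Ann. Statist.} 32.

Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle, Part 1.} Amer. Math. Soc.

Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. \emph{Ann. Statist.} 49.

Sykulski, A.\,M., Olhede, S.\,C., Guillaumin, A.\,P., Lilly, J.\,M. and Early, J.\,J. (2019). The debiased Whittle likelihood. \emph{Biometrika} 106.

Tang, Y., Kirch, C., Lee, J.\,E. and Meyer, R. (2023). Posterior consistency for the spectral density of non-Gaussian stationary time series. \emph{Scand. J. Statist.} arXiv:2103.01357.

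Whittle, P. (1957). Curve and periodogram smoothing. \emph{J. Roy. Statist. Soc. B} 19.
\par}

\appendix
\section{Appendix: Proofs}
The inner product of $L^2(\mu)$ is written $(\cdot,\cdot)$. Constants $C$ may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Let $\mu$ be Lebesgue measure on a symmetric pair of arcs on which $\log c\ge\av{\log c}+2\delta$, for some $\delta>0$. Then $T_n(c\mu)\ge e^{\av{\log c}+2\delta}T_n(\mu)$, so $x=n^{-1}\log\det(S^{-1}T_n(c\mu))\ge\delta$ for large $n$. By the inequality of arithmetic and geometric means,
\[
2\KL(P_{c\mu},N(0,S))=\tr(S^{-1}T_n(c\mu))-n-nx\ge n(e^x-1-x)\ge n(e^\delta-1-\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) By the prediction equations, $\phi$ is orthogonal to $z,\dots,z^{n-1}$. The monic polynomial $\tilde\phi(z)=z^{n-1}\phi(1/z)$ is orthogonal to $1,\dots,z^{n-2}$. Both have norm $\sigma$, and $\Psi=z\tilde\phi-\phi$. Multiplication by $z$ modulo $\Psi$ maps the span of $1,\dots,z^{n-2}$ isometrically onto that of $z,\dots,z^{n-1}$, and it maps $\tilde\phi$ to $\phi$. It is therefore unitary on $\cP$. Its minimal polynomial $\Psi$ thus has simple zeros on the circle, and its eigenvectors $f_j=\Psi/(z-z_j)$ are orthogonal.

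Since $f_j$ is monic, $(\tilde\phi,f_j)=\sigma^2$. Inserting the interpolation formula $\tilde\phi=\sum_l\tilde\phi(z_l)f_l/\Psi'(z_l)$ gives $\|f_j\|^2=\sigma^2|\Psi'(z_j)/\phi(z_j)|$.

(b) The measure $\nu$ is symmetric because $\phi$ and $\Psi$ have real coefficients. For $W=(e_{j,t})$, part (a) gives $WT_n(\mu)W^*=I$. Since $e_j(z_l)=0$ for $l\ne j$, we also have $WT_n(\nu)W^*=\operatorname{diag}(c(\theta_j))$. This identifies the density and shows that it is exact for constant $c$. For white noise, $\Psi=z^n-1$ and $X_j=\sigma^{-1}n^{-1/2}\sum_tZ_tz_j^{-t}$.

(c) The nodes solve $z^n\phi(1/z)/\phi(z)=1$. The left side is $z^{n-p}$ times a finite Blaschke product, so its argument increases along the circle at rate at least $n-p$.
\end{proof}

For a continuous function $g$ on the circle and $f\in\cP$, let $A(g)f$ be the orthogonal projection of $gf$ onto $\cP$. Let $D(g)f\in\cP$ be the polynomial that interpolates $gf$ at the nodes, so that $D(g)e_j=g(z_j)e_j$. Both operators have norm at most $\|g\|_\infty$. In the basis $(e_j)$, the transposes of $A(c)$ and $D(c)$ are the covariance matrices of $(X_j)$ under $P_{c\mu}$ and $Q_{c,\mu}$. The interpolation error is
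\[
\Delta(g):\cP\to L^2(\mu),\qquad\Delta(g)f=gf-D(g)f .
\]
It vanishes on every $f$ with $gf\in\cP$, and its projection onto $\cP$ is $A(g)-D(g)$. The next lemma bounds singular values by approximation errors, a device used for finite rank perturbations of unitary operators by Aleksandrov and Peller (2010, Section~8).

\begin{lemma}\label{lem:HS}
We have $\|\Delta(z)\|_{\rm HS}^2=2(1-\rho_n)$ and
\[
\|\Delta(g)\|_{\rm HS}^2=\sum_{j=1}^n\int|g-g(z_j)|^2|e_j|^2\,d\mu\le4\sum_{l=0}^{n-1}R_l(g)^2 .
\]
For fixed continuous $g$ the right side is $o(n)$.
\end{lemma}

\begin{proof}
The operator $\Delta(z)$ vanishes on polynomials of degree less than $n-1$ and maps the unit vector $\tilde\phi/\sigma$ to $\Psi/\sigma$. As $\rho_n=(z\tilde\phi,\phi)/\sigma^2$, the first claim follows.

The displayed identity is the Hilbert--Schmidt norm in the basis $(e_j)$. Let $g_1,g_2$ be polynomials of degree at most $l$, with $g_2$ zero-free on the circle. Then $\Delta(g_1/g_2)$ vanishes on $g_2f$ whenever $\deg f<n-l$, so its rank is at most $l$. Since $\|\Delta(g)-\Delta(g_1/g_2)\|\le2\|g-g_1/g_2\|_\infty$, the $(l+1)$th singular value of $\Delta(g)$ is at most $2R_l(g)$. Finally, $R_l(g)\to0$ by the Weierstrass theorem.
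\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Let $J$ be the left side of \eqref{eq:KL}, and let $\omega_1,\dots,\omega_n$ be the eigenvalues of $D(c)^{-1}A(c)$. By the Cauchy--Schwarz inequality,
\[
(A(c)^{-1}e_j,e_j)=\sup_{0\ne f\in\cP}\frac{|(e_j,f)|^2}{\int c|f|^2d\mu}\le\int\frac{|e_j|^2}c\,d\mu .
\]
Therefore
\begin{align*}
2J=\sum_j(\omega_j+\omega_j^{-1}-2)&=\tr\big(D(c)^{-1}A(c)+D(c)A(c)^{-1}\big)-2n\\
&\le\sum_j\int\frac{(c-c(z_j))^2}{c\,c(z_j)}\,|e_j|^2\,d\mu .
\end{align*}
The last sum is at most $L(c)^2\|\Delta(z)\|_{\rm HS}^2$, and also at most $(\min c)^{-2}\|\Delta(c)\|_{\rm HS}^2$. Lemma~\ref{lem:HS} gives \eqref{eq:KL}.

Now let $c\in\mathcal C_m$ and drop the subscripts of $P$ and $Q$. Then $m^{-2}\le\omega_j\le m^2$ and $\sum_j(\omega_j-1)^2\le C(m)$. For $t=1/(2m^2)$, simultaneous diagonalisation gives
\[
\log\E_P(p/q)^t=-\frac12\sum_j\big\{t\log\omega_j+\log(1-t(\omega_j-1))\big\}.
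\]
The linear terms at $\omega_j=1$ cancel, so each summand is $O((\omega_j-1)^2)$. Exchanging $P$ and $Q$ replaces $\omega_j$ by $1/\omega_j$. Hence, for some $K=K(m)\ge1$,
\begin{equation}\label{eq:mom}
\E_P(p/q)^t\le K,\qquad\E_Q(q/p)^t\le K .
\end{equation}
H\"older's inequality gives $P(A)\le(\E_Q(p/q)^{1+t})^{1/(1+t)}Q(A)^{t/(1+t)}$, and likewise with the roles exchanged. This is \eqref{eq:cont} with $\kappa=t/(1+t)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:half}]
Take standard white noise and $c=1+\frac15\sum_{l\ge1}2^{-l/2}\cos(2^l\lambda)$, which is H\"older continuous with exponent $1/2$. For odd $n$, the matrix $T_n(c\mu)$ has the entry $2^{-l/2}/10$ at lag $2^l$ and zero at lag $n-2^l$. The Whittle covariance matrix is a symmetric circulant and has equal entries at these lags. Each $l$ with $2^l<n/2$ thus contributes at least a fixed amount to their squared Hilbert--Schmidt distance. So $\sum_j(\omega_j-1)^2\to\infty$ along odd $n$, with the $\omega_j$ bounded. The Hellinger affinity $\prod_j(2\sqrt{\omega_j}/(1+\omega_j))^{1/2}$ then tends to zero.
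\end{proof}

We now prepare the proofs of Theorems~\ref{thm:fail} and~\ref{thm:cons}. Write $h=c^{-1/2}$ and $h_0=c_0^{-1/2}$. For $K\ge1$ let $h^K=\min\{K,\max\{1/K,h\}\}$ and $c^K=(h^K)^{-2}$. Call a correction $c_1$ \emph{admissible} if $\tau$ is not fixed or $\av{c_1}=\av{c_0}$. We use two properties of the prior.
\begin{enumerate}
\item[(P1)] Every uniform neighbourhood of an admissible correction contains a set of positive prior mass whose members are uniformly Lipschitz and bounded away from zero. This follows from Bernstein approximation and the full support of the Dirichlet weights for fixed $k$.
\item[(P2)] The sieve $\mathcal S_n=\{k\le n/\sqrt{\log n}\}$ satisfies $n^{-1}\log\Pi(\mathcal S_n^c)\to-\infty$. Its members have $o(n)$ monotone pieces. For fixed $K$, the total variation of $h^K$ is therefore $o(n)$ uniformly on $\mathcal S_n$.
\end{enumerate}

\begin{lemma}\label{lem:LLN}
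For each $n$ let $x_1\le\dots\le x_n$ be points of $[0,2\pi)$. Let $w_1,\dots,w_n$ be centred complex variables with jointly Gaussian real and imaginary parts, such that $\E|\sum_j\alpha_jw_j|^2\le C\sum_j|\alpha_j|^2$ for all complex $\alpha_j$. Let $(\zeta_j)$ be one of the sequences $(w_j)$, $(w_j^2-\E w_j^2)$ and $(|w_j|^2-\E|w_j|^2)$. Then $n^{-1}\sum_jg(x_j)\zeta_j\to0$ in probability, uniformly over functions $g$ with $|g|\le M$ and total variation at most $V_n=o(n)$.
\end{lemma}

\begin{proof}
The covariance matrix of the real and imaginary parts has bounded norm. The variance formulas for Gaussian linear and quadratic forms thus give $\E|\sum_{j\in B}\zeta_j|^2\le C|B|$ for every index set $B$. Split the indices into consecutive blocks $B$ of length $N$, the last possibly shorter, and replace $g$ on each block by its first value. This gives
\[
\Big|\sum_jg(x_j)\zeta_j\Big|\le M\sum_B\Big|\sum_{j\in B}\zeta_j\Big|+(2MNV_n)^{1/2}\Big(\sum_j|\zeta_j|^2\Big)^{1/2}.
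\]
The right side does not depend on $g$, and its expectation is at most $C(nN^{-1/2}+\sqrt{NnV_n})$ for $N\le n$. Divide by $n$, and let $n\to\infty$ and then $N\to\infty$.
\end{proof}

For $h>0$ and complex $y\ne0$ and $v$, put $\ell(h,y,v)=-2\log h+|hy-v|^2$.

\begin{lemma}\label{lem:clip}
\begin{enumerate}
\item[(a)] $\ell(h,y,v)\ge2\log|y|-2\log(1+|v|)+\Im(v\bar y)^2/|y|^2$.
\item[(b)] Let $y$ be a centred Gaussian variable in $\mathbb C=\mathbb R^2$, possibly degenerate, with $1/C\le\E|y|^2\le C$. For each $M$, uniformly over such $y$,
\[
\E\sup_{h>0,\ |v|\le M}\big(\ell(h^K,y,v)-\ell(h,y,v)\big)_+\to0\qquad\text{as }K\to\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v\bar y/|y|=\alpha+i\beta$ and $x=h|y|$. Then $\ell=2\log|y|-2\log x+(x-\alpha)^2+\beta^2$. This is convex in $x$, and its minimiser solves $x(x-\alpha)=1$. The minimiser thus lies between $1/(1+|v|)$ and $1+|v|$, which gives (a).

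Let $h^\circ$ be the minimising value of $h$. If $1/K\le h^\circ\le K$, then passing from $h$ to $h^K$ does not increase $\ell$. Otherwise it increases $\ell$ by at most $\ell(1,y,v)-\ell(h^\circ,y,v)$. The supremum in (b) is therefore at most
\[
C_M\big(1+|y|^2+|\log|y||\big)\,1\big\{|\log|y||>\log K-\log(1+M)\big\}.
\]
Since $\E(|y|^4+\log^2|y|)$ is uniformly bounded, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\av\cdot_n$ denote the average over the Fourier frequencies. On $\cV$ we use the uniform norm, which is equivalent to the $L^2$ norm.

\emph{Step 1: the likelihood.} Put $y_j=n^{-1/2}\sum_{t=1}^nU_te^{-it\lambda_j}$ and $\mathbf Y=F_n^TC_n^{-1/2}F_n\Z$. Circular filters commute, so the circular residuals of $\mathbf Y$ have Fourier coefficients $h(\lambda_j)y_j$. The autoregressive likelihood contains the sum of squares of all but the first $p$ of these residuals. This sum is the squared distance from the residual vector to the vectors supported on the first $p$ coordinates. By Parseval's identity, $p^C_{c,\mu_n}\propto\exp\{-\frac n2(L_n(c)+b_n(c))\}$, where
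\[
L_n(c)=\min_{v\in\cV}\av{\ell(h,y,v)}_n,\qquad b_n(c)=n^{-1}\mathbf Y_p^TT_p(\mu_n)^{-1}\mathbf Y_p\ge0,
\]
and $\mathbf Y_p$ consists of the first $p$ entries of $\mathbf Y$.

Predictors of order at most $p$ have coefficients bounded by $2^p$. Those of order less than $p$ have error variance at least $(1-a_p^2)^{-1}\to\infty$. The innovations form of $T_p(\mu_n)^{-1}$ thus shows that its norm tends to zero. If $h$ ranges over a bounded set of Lipschitz functions, its Fourier coefficients are bounded in $\ell^1$, so $\E Y_t^2\le C\gamma_n(0)=O(n)$. Hence $\E b_n(c)\to0$ uniformly on such sets.

\emph{Step 2: the residuals.} Extend the data to a stationary series with spectral measure $c_0\mu_n$. Its ordinary residuals $u_t=Z_t-\sum_la_lZ_{t-l}$ have spectral density $c_0/2\pi$. We have $U_t=u_t$ for $t>p$, and
\[
U_t-u_t=\sum_{l=t}^pa_l(Z_{t-l}-Z_{n+t-l}),\qquad t\le p .
\]
This is a triangular transformation of $(Z_{-l}-Z_{n-l})_{0\le l<p}$ with bounded entries and diagonal $a_p$. Each of these differences has variance $\int|1-z^n|^2c_0\,d\mu_n\asymp\gamma_n(0)-\gamma_n(n)$. Thus $\xi_n$ is a centred Gaussian element of $\cV$ with bounded variance, and
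\begin{equation}\label{eq:xi}
\xi_n\to0\text{ in probability}\iff\gamma_n(0)-\gamma_n(n)=o(n).
\end{equation}

Write $y_j=\xi_n(\lambda_j)+w_j$, with $w_j=n^{-1/2}\sum_{t=p+1}^nu_te^{-it\lambda_j}$. The $w_j$ satisfy the hypothesis of Lemma~\ref{lem:LLN}. They differ from the Fourier coefficients of $(u_t)$ by $O(n^{-1/2})$ in $L^2$, and $w_j=\bar w_{n-j}$. So Lemma~\ref{lem:HS}, applied to white noise and $g=c_0$, gives $\av{\big|\E|w|^2-c_0\big|+|\E w^2|}_n\to0$. Expanding the squares and applying Lemma~\ref{lem:LLN}, we obtain
\begin{align}
\av{\ell(h,y,v)}_n&=\av{-2\log h+c_0h^2+|h\xi_n-v|^2}+o_P(1),\label{eq:U1}\\
\av{\Im(v\bar y)^2}_n&=\av{\Im(v\bar\xi_n)^2+\tfrac12c_0|v|^2}+o_P(1).\label{eq:U2}
\end{align}
Both hold uniformly over bounded $v\in\cV$. The first is also uniform over functions $h$ with values in $[1/K,K]$ and total variation at most $V_n=o(n)$. The random $\xi_n$ may be inserted because it is tight and the lemma is uniform in $g$.

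Next, $1/C\le\E|y_j|^2\le C$ for all $j$. The upper bound follows from $y_j=\xi_n(\lambda_j)+w_j$. For the lower bound, $\phi$ is uniformly Lipschitz, so $\gamma_n(0)=\av{|\phi|^{-2}}\ge1/(C\min|\phi|)$. Therefore $\min|\phi|\ge1/(Cn)$, and $|\phi(e^{i\lambda})|\le C|\phi(e^{i\lambda_j})|$ for $|\lambda-\lambda_j|\le1/n$. Now $\E|y_j|^2$ is the Fej\'er mean of $c_0|\phi(e^{i\lambda_j})/\phi|^2$ at $\lambda_j$. The Fej\'er kernel gives that interval a mass bounded away from zero, which proves the lower bound. In particular, $\av{|y|^4+|\log|y||}_n=O_P(1)$.

\emph{Step 3: control of $v$.} By the Cauchy--Schwarz inequality,
\[
\av{\Im(v\bar y)^2}_n^2\le\|v\|^2\av{|y|^4}_n\av{\Im(v\bar y)^2/|y|^2}_n .
\]
Apply \eqref{eq:U2} for $\|v\|=1$, and then homogeneity and Lemma~\ref{lem:clip}(a). We obtain positive variables $M_n=O_P(1)$ such that, with probability tending to one, for all $h>0$ and all $v\in\cV$,
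\begin{equation}\label{eq:coer}
\av{\ell(h,y,v)}_n\ge\|v\|^2/M_n-2\log(1+\|v\|)-M_n .
\end{equation}
Thus $\inf_cL_n(c)\ge-O_P(1)$. Moreover, the minimising $v$ is uniformly $O_P(1)$ on any set where $L_n(c)\le O_P(1)$.

\emph{Step 4: concentration.} Let $F$ be a finite set of admissible corrections, $\varphi_n=\min_F\Phi_{\xi_n}$ and $\eps>0$. We claim that
\begin{equation}\label{eq:lap}
\lim_{K\to\infty}\limsup_{n\to\infty}\E\,\Pi_n^C\big(\Phi_{\xi_n}(c^K)>\varphi_n+\eps\big)=0 .
\end{equation}
For $c_1\in F$ take a set as in (P1), within uniform distance $\delta$ of $c_1$. By \eqref{eq:U1}, uniformly on this set, $L_n(c)\le\Phi_{\xi_n}(c_1)+C\delta(1+\|\xi_n\|^2)+o_P(1)$. By Step~1, the prior average of $b_n$ over the set is $o_P(1)$. Since $\delta$ is arbitrary, Jensen's inequality gives, with probability tending to one,
\[
\int e^{-n(L_n+b_n)/2}\,d\Pi\ge e^{-n(\varphi_n+\eps/4)/2}.
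\]
Hence the posterior mass of $\{L_n>\varphi_n+\eps/2\}$ tends to zero. So does that of $\mathcal S_n^c$, by (P2), \eqref{eq:coer} and $\varphi_n=O_P(1)$. For the remaining $c$, the minimising $v$ is uniformly $O_P(1)$. Lemma~\ref{lem:clip}(b) and \eqref{eq:U1} then give $\Phi_{\xi_n}(c^K)\le L_n(c)+\eps/2$ for all of them, outside an event whose limiting probability tends to zero as $K\to\infty$. This proves \eqref{eq:lap}.

\emph{Step 5: proof of (a).} Regard $\Phi_\xi$ as a function of even $h\in L^2$, equal to $+\infty$ unless $h>0$ almost everywhere. It is bounded below and lower semicontinuous by Fatou's lemma, and $\Phi_\xi-\av{c_0h^2}$ is convex. It therefore has a unique minimiser $h_\xi=c_\xi^{-1/2}$, and
\begin{equation}\label{eq:conv}
\Phi_\xi(c)\ge\Phi_\xi(c_\xi)+\av{c_0(h-h_\xi)^2}.
\end{equation}
Let $v_\xi$ be the projection of $h_\xi\xi$ onto $\cV$. Minimising pointwise with $v_\xi$ held fixed shows that $h_\xi$ is the positive root of
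\[
(c_0+|\xi|^2)\,h^2-\Re(\xi\bar v_\xi)\,h=1 .
\]
For $\|\xi\|\le M$, the inequality $\Phi_\xi(c_\xi)\le\Phi_\xi(1)$ bounds $\av{h_\xi^2}$ and hence $v_\xi$. The corresponding $h_\xi$ are thus equicontinuous and bounded above and away from zero. So there is a finite $F$ with $\min_F\Phi_\xi\le\Phi_\xi(c_\xi)+\eps$ for all $\|\xi\|\le M$. For these $\xi$ and all large $K$,
\[
d(c,c_\xi)^2=d(c^K,c_\xi)^2\le C_M\av{c_0(h^K-h_\xi)^2},
\]
with $C_M$ independent of $K$. Part (a) follows from \eqref{eq:lap}, \eqref{eq:conv} and the tightness of $\xi_n$.

\emph{Step 6: proof of (b).} If $\xi_n\to0$, take $F=\{c_0\}$. Then $\Phi_{\xi_n}\ge\Phi_0$, $\varphi_n\to\Phi_0(c_0)$, and $c_0$ minimises $\Phi_0$. Consistency follows as in Step~5.

Otherwise, along a subsequence, $\xi_n$ converges in distribution to a limit whose support contains some $\xi^*\ne0$. For $\xi\in\cV$ let $v$ be the projection of $h_0\xi$ onto $\cV$. The gradient of $\Phi_\xi$ with respect to $h$ at $h_0$ is the continuous even function $G_\xi=2\Re(\bar\xi(h_0\xi-v))$. Since $\xi,v\in\cV$,
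\[
\av{G_\xi}=0,\qquad\av{G_\xi h_0}=2\av{|h_0\xi-v|^2}.
\]
At $\xi^*$ the second quantity is positive, because $h_0\ne v/\xi^*$ by hypothesis. So $G_{\xi^*}$ takes both signs. Raise $c_0$ slightly where $G_{\xi^*}>0$ and lower it where $G_{\xi^*}<0$, keeping its integral fixed. This yields an admissible $c_1$ and $\eps>0$ with $\Phi_\xi(c_1)\le\Phi_\xi(c_0)-3\eps$ for all $\xi$ in a bounded open neighbourhood $\mathcal N$ of $\xi^*$. On the other hand, convexity gives, for $\xi\in\mathcal N$ and large $K$,
\[
\Phi_\xi(c^K)\ge\Phi_\xi(c_0)+\av{G_\xi(h^K-h_0)+c_0(h^K-h_0)^2}\ge\Phi_\xi(c_0)-C\,d(c,c_0),
\]
with $C$ independent of $K$. Apply \eqref{eq:lap} with $F=\{c_1\}$. On the event $\{\xi_n\in\mathcal N\}$, the posterior mass of $\{d(c,c_0)\le\eps/C\}$ tends to zero in probability. Along the subsequence this event has probability bounded away from zero. Together with \eqref{eq:xi}, this proves (b).
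\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
It suffices to treat an arbitrary sequence of working models. Let $\av\cdot_n$ now denote the average over the nodes, listed in increasing order. Then $q_{c,\mu}\propto e^{-nL_n(c)/2}$ with $L_n(c)=\av{\ell(h,X,0)}_n$. The $X_j$ satisfy the hypothesis of Lemma~\ref{lem:LLN}. Further, $\E|X_j|^2=\int c_0|e_j|^2d\mu$ lies between $\min c_0$ and $\max c_0$. By Lemma~\ref{lem:HS},
\[
\sum_j\big(\E|X_j|^2-c_0(\theta_j)\big)^2\le\|\Delta(c_0)\|_{\rm HS}^2=o(n).
\]
Thus $L_n(c)=\av{\log c+c_0/c}_n+o_P(1)$, uniformly over $h$ with values in $[1/K,K]$ and total variation at most $V_n=o(n)$.

Put $\varphi_n=\av{\log c_0+1}_n$ and fix $\delta>0$. By (P1), $\int e^{-nL_n/2}d\Pi\ge e^{-n(\varphi_n+\delta)/2}$ with probability tending to one. By Lemma~\ref{lem:clip}(a), $\inf_cL_n(c)\ge-O_P(1)$. With (P2), it follows that the posterior concentrates on $\mathcal S_n\cap\{L_n\le\varphi_n+2\delta\}$. By Lemma~\ref{lem:clip}(b), outside an event whose limiting probability vanishes as $K\to\infty$, every $c$ in this set satisfies
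\[
3\delta\ge\av{\log(c^K/c_0)+c_0/c^K-1}_n\ge\tfrac13\,d_n(c,c_0)^2 .
\]
Here we used $x+e^{-x}-1\ge\frac13\min\{1,x^2\}$, and $d_n(c^K,c_0)=d_n(c,c_0)$ for large $K$. This proves the first claim.

For autoregressions of order at most $n/2$, the gaps between nodes are at most $4\pi/n$. On each gap, bound $\min\{1,|\log(c^K/c_0)|\}$ by its value at the left end plus its oscillation. By (P2) and the uniform continuity of $\log c_0$, the oscillations sum to $o(n)$. Hence $d(c,c_0)\le2d_n(c,c_0)+o(1)$ uniformly on $\mathcal S_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
(a) We may assume $\delta\le2m$. Put $H(c)=A(c)^{-1}-D(c)^{-1}$ and $x=\sum_j\bar X_je_j$. Then $\E|(f,x)|^2=\int c_0|f|^2d\mu\le m\|f\|^2$ for $f\in\cP$, and
\[
-2\Lambda(c)=\log\det A(c)-\log\det D(c)+(H(c)x,x).
\]
For $l\ge0$ let $\cI_l$ be the span of the $z^t$ with $2^l-1\le t\le n-2^l$. Then $\cI_0=\cP$, and $\cI_{l+1}$ has codimension at most $2^{l+2}$. If $g$ is a trigonometric polynomial of degree less than $2^l$ and $f\in\cI_l$, then $gf\in\cP$.

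By Jackson's theorem, $c$ and $1/c$ are within $C2^{-sl}$ of such polynomials, uniformly on $\mathcal H$. Approximating $c$ gives $\|(A(c)-D(c))|_{\cI_l}\|\le C2^{-sl}$. If $g$ approximates $1/c$ and $f\in\cI_l$, then both $A(c)(gf)$ and $D(c)(gf)=D(cg)f$ are within $C2^{-sl}\|f\|$ of $f$. So both $A(c)^{-1}f$ and $D(c)^{-1}f$ are within $C2^{-sl}\|f\|$ of $gf$, and $\|H(c)|_{\cI_l}\|\le C2^{-sl}$. Combining this with the resolvent identity, we get for $\|c-c_0\|_\infty\le\delta$
\[
\|(H(c)-H(c_0))|_{\cI_l}\|+\|(A(c-c_0)-D(c-c_0))|_{\cI_l}\|\le\beta_l:=C\min\{\delta,2^{-sl}\}.
\]
Note that $\sum_l2^l\beta_l\le C\delta^{1-1/s}$.

Let $x_l$ be the projection of $x$ onto $\cI_l\ominus\cI_{l+1}$, and let $x_{\le l}=x_0+\dots+x_l$. Then $\E\|x_{\le l}\|^2\le m2^{l+2}$. The operator $H=H(c)-H(c_0)$ is self-adjoint, so
\[
|(Hx,x)|=\Big|\sum_l\Re(Hx_l,\,2x_{\le l}-x_l)\Big|\le2\sum_l\beta_l\|x_{\le l}\|^2 .
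\]
The right side does not depend on $c$ and has expectation at most $C\delta^{1-1/s}$.

The same orthogonal decomposition bounds trace norms. With $g=c-c_0$ and $c_t=c_0+tg\in\mathcal H$, $0\le t\le1$, it gives $\|H(c_t)\|_1\le C$ and $\|A(g)-D(g)\|_1\le C\delta^{1-1/s}$. Therefore
\[
\Big|\frac d{dt}\log\frac{\det A(c_t)}{\det D(c_t)}\Big|=\big|\tr\big(H(c_t)A(g)\big)+\tr\big(D(c_t)^{-1}(A(g)-D(g))\big)\big|\le C\delta^{1-1/s}.
\]
Integrating over $t$ completes the proof of (a).

(b) The proof of Theorem~\ref{thm:cons} applies to a prior on $\mathcal H$, without sieve or truncation, and gives consistency of $\Pi_n^Q$ in $d_n$. The class $\mathcal H$ is uniformly Lipschitz. So $\|c-c_0\|_\infty>\delta$ forces $|c-c_0|>\delta/2$ on one of finitely many fixed arcs. By Assumption~\ref{ass:nodes}, $\Pi_n^Q$ is thus consistent in the uniform norm.

The exact posterior is proportional to $e^{\Lambda(c)-\Lambda(c_0)}\Pi_n^Q(dc)$. Hence
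\[
\|\Pi_n^E-\Pi_n^Q\|_{\rm TV}\le\int\big|e^{\Lambda(c)-\Lambda(c_0)}-1\big|\,\Pi_n^Q(dc).
\]
By (a), the supremum of the integrand over $\mathcal H$ is $O_P(1)$. Its supremum over $\{\|c-c_0\|_\infty\le\delta\}$ tends to zero in probability as $\delta\to0$, uniformly in $n$. The integral therefore tends to zero.

(c) The first claim follows from Proposition~\ref{prop:basic}(c). For the second, let $f$ be the density of the absolutely continuous part of $\mu$. Szeg\H{o}'s theorem (Simon, 2005, Chapter~2) states that $n^{-1}\log\det T_n(\mu)\to\av{\log2\pi f}$. Applied to $\mu$ and $c\mu$, it gives $n^{-1}\log\det A(c)\to\av{\log c}$. For smooth $c$, Theorem~\ref{thm:KL} and the inequality $\log^2\omega\le\omega+\omega^{-1}-2$ give
\[
\Big|\log\det A(c)-\sum_j\log c(\theta_j)\Big|=\Big|\sum_j\log\omega_j\Big|\le2L(c)\sqrt n .
\]
Since $\log c$ is an arbitrary smooth even function and the nodes are symmetric, the nodes are equidistributed.
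\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We use the link between exponentially small posterior probabilities and tests that goes back to Barron (1988). Write $P,Q$ for $P_{c\mu},Q_{c,\mu}$. The entropy inequality $\E_0g\le\KL(P_0,P)+\log\E_Pe^g$, applied to $g=t\log(p/q)$ with \eqref{eq:mom}, gives
\[
\KL(P_0,Q)\le(1+1/t)\KL(P_0,P)+t^{-1}\log K .
\]
Let $\bar p=\int p\,d\Pi_n$ and $\bar q=\int q\,d\Pi_n$. By Jensen's inequality and the prior mass condition, $\E_0\log(p_0/\bar p)$ and $\E_0\log(p_0/\bar q)$ are at most $Cr_n$. The negative parts of these logarithms have expectation at most one, so both logarithms are $O_P(r_n)$.

The statement for $\Pi_n^E$ is therefore equivalent to $P_0(A_{n,M})\to1$ for every $M>0$, where
\[
A_{n,M}=\Big\{\int_{B_n}p\,d\Pi_n\le e^{-Mr_n}p_0\Big\}.
\]
The statement for $\Pi_n^Q$ is equivalent to the same property with $q$ in place of $p$. Assume the former. By definition $\int_{B_n}P(A_{n,M})\,d\Pi_n\le e^{-Mr_n}$. So \eqref{eq:cont} and Jensen's inequality give $\int_{B_n}Q(A_{n,M})\,d\Pi_n\le Ke^{-\kappa Mr_n}$. By Markov's inequality,
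\[
P_0\Big(\int_{B_n}q\,d\Pi_n>e^{-\kappa Mr_n/2}p_0\Big)\le P_0(A_{n,M}^c)+Ke^{-\kappa M/2}.
\]
As $M$ is arbitrary, the statement for $\Pi_n^Q$ follows. The converse is obtained by exchanging $P$ and $Q$.
\end{proof}

\end{document}
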